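\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\def\eps{\varepsilon}

\title{\Large\bf Iterated-logarithm convergence to the global optimum\\ of two layer neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask how fast the training loss of a two-layer network can approach its optimal value when the hidden layer is an $n\times d$ matrix with $n\le d$ and there are at most $nd$ samples. Boob and Lan obtained a polynomial rate for first-order optimality in this setting and left convergence to the global optimum open. For the softplus activation, all large $d$ and every width $2\le n\le d$, we construct integer inputs and rational labels for which the loss has infimum zero, but error $\eps$ requires weights of size $\exp(\exp(\cdots\exp(1/\eps)))$ with $\Omega(nd)$ exponentials. Gradient methods therefore converge no faster than the reciprocal of an $\Omega(nd)$ times iterated logarithm. We also show that $O(nd)$ exponentials suffice on every data set, so the worst-case height of the tower is proportional to the number of parameters. For the Gaussian activation the height is $\Omega(d)$, which is optimal at fixed width. For sigmoid, tanh and Elliot activations on integer inputs, weights polynomial in $1/\eps$ always suffice.
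\end{abstract}

\section{Introduction}
Guarantees for training neural networks are much easier to obtain for the gradient than for the loss. Boob and Lan \cite{BL} proposed a way to pass from one to the other for two-layer networks of width $n\le d$ trained on $N\le nd$ points of $\R^d$. They observed that a stationary point has zero loss if a certain Jacobian $D$ has full column rank, and they studied this rank on generic data for a class of activations that includes softplus and the Gaussian. For bounded smooth activations and an output layer confined to a ball of radius $R/2$, they bounded the smallest squared hidden-layer gradient among $k$ outer iterations of their algorithm by $O(1/k)$. That bound holds on every data set, with a constant polynomial in $R$, $d$ and the norms of the data. They left open whether a similar guarantee can be given for the loss.

Several obstacles to global guarantees are known. Smooth networks can have suboptimal local minima \cite{YSJ,DLS}, although this says nothing about runs that avoid them. Exact training is $\exists\R$-complete \cite{AKM,BHJMW}, and with sigmoid neurons it is complete for the existential theory of the real exponential field \cite{HHKV}. The latter reduction can encode iterated exponentials, but it is free to design the graph of the network, to freeze weights and to use identity neurons. It is also known that the infimum of the loss need not be attained, in which case the weights must diverge \cite{PRV}. Kranz, Gallon, Dereich and Jentzen \cite{KGDJ} show that for polynomial targets, well-initialized gradient flows do diverge while the loss tends to zero. Our question is how fast such divergence has to be.

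The closest quantitative results concern the size of weights in shallow circuits. A threshold gate can require integer weights of size $2^{\Omega(d\log d)}$, and this is tight \cite{H}. Li, Reichman, Williams and Wu \cite{LRWW} recently showed that singly exponential weights suffice for depth-two sigmoid circuits, by a change of variables that makes the constraints polynomial. Since a single hidden layer never applies its activation twice in succession, one might expect similar bounds for the other usual activations.

We show that this expectation fails. Write $\exp_m$ and $\log_m$ for the $m$-fold iterates. For softplus, we construct data with $N\le nd$ on which the loss has infimum zero and error $\eps$ forces both layers to have norm at least $\exp_m(1/\eps)$, where $m=\Omega(nd)$. On these data the radius $R$ in \cite{BL} has to be a tower of exponentials. Without the ball, the error after $k$ gradient steps is at least $1/\log_{m-3}k$. Already for two neurons, writing down a solution of constant accuracy takes non-elementary time. We know of no earlier non-elementary lower bound on the weights of a fully connected network with one hidden layer.

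We complement this with an upper bound of $2nd+n+2$ on the height, valid for all real data and any number of samples. That some finite height suffices follows from \cite{DM}, and bounds in terms of the length of a Pfaffian chain are known \cite{GV}. The natural chain here has length of order $nN$, whereas our bound matches the construction up to a constant factor. For the Gaussian activation, which also meets the boundedness assumptions of \cite{BL}, we obtain height $\Omega(d)$. Our results concern the worst case. The inputs are not in general position, and Remark \ref{generic} explains what this means for generic data.

\section{Notation and Problem of Interest}
Let $[n]=\{1,\dots,n\}$. A network consists of $W\in\R^{n\times d}$ and $\theta\in\R^n$. Its $j$-th pre-activation is the linear function $z_j(u)=W[j,:]u$. As in \cite{BL}, we minimize
\begin{equation}
f(W,\theta)=\frac1{2N}\sum_{i=1}^N\big(v^i-\phi(u^i)\big)^2,\qquad \phi(u)=\sum_{j=1}^n\theta_jh(z_j(u)).
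\end{equation}
The \emph{error} on a set of samples is the largest value of $|v^i-\phi(u^i)|$ on that set. If the error on the whole data set is $\eps$, then $\eps^2/(2N)\le f\le\eps^2/2$. Unless stated otherwise, $n\ge2$ and $h$ is the softplus $s(z)=\log(1+e^z)$ or the Gaussian $e^{-z^2}$. Norms are Euclidean or Frobenius.

``Definable'' refers to the o-minimal structure $\R_{\rm an,exp}$ \cite{DM}. We use dimension theory, cell decomposition, definable choice and uniform bounds on numbers of components as in \cite{D98}. Germs at $+\infty$ of definable functions form a Hardy field. In particular, any two germs are eventually comparable, and the limits needed in l'H\^opital's rule exist. We also use three published results.
\begin{itemize}
\item[\textbf{F1}] (Hausdorff limits \cite{LS}.) Consider a definable family of nonempty compact subsets of $[0,1]^2$ whose parameter set has dimension $k$. All Hausdorff limits of its members belong to one definable family whose parameter set has dimension at most $k$.
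\item[\textbf{F2}] (\L ojasiewicz inequality \cite{BM}.) Let $G\ge0$ be analytic near a compact semialgebraic set, and let $p^*$ be its only zero in that set. Then $\|p-p^*\|\le CG(p)^\gamma$ on the set, for some $C,\gamma>0$.
\item[\textbf{F3}] (Wilkie inequality \cite{D97}, for the structure of \cite{M}.) Let $g_1,\dots,g_k$ be definable germs. Let $\mathcal K$ be the field of germs $F(g_1,\dots,g_k)$, where $F$ is definable in the real field with restricted analytic functions and all real powers. Then any $k+1$ positive elements of $\mathcal K$ have a nontrivial product of real powers that tends to a finite nonzero limit.
\end{itemize}

\section{The basic idea and the Construction}
Consider two softplus neurons $j,j'$ whose outputs at an input $Q$ are huge and cancel. Suppose that neuron $j$ is far in its left tail, where $s(z)\approx e^z$, and that $z_{j'}(Q)=0$. If the outputs also cancel at $Q+Z$, then
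\[
s(z_{j'}(Z))\approx e^{z_j(Z)}\log2 .
\]
For large positive values, this says that $z_{j'}(Z)$ is about the exponential of $z_j(Z)$. For large negative values, it says that the two are about equal. So the pair can exponentiate a weight and copy the result back. Each repetition uses two more entries of $W$ and no further layer.

Two Gaussian neurons cancel on a hyperbola $z_1^2-z_2^2=\kappa$, which makes $z_1+z_2$ proportional to the reciprocal of $z_1-z_2$. A bounded label can make this difference exponentially small, and we again obtain an exponential.

The main difficulty is that an optimizer need not use its $n$ neurons in this way. We force it to do so with small groups of samples. Fix signs $c_j\in\{\pm1\}$ and the pairwise non-parallel vectors $\alpha_j=c_j(1,j)\in\R^2$. For a \emph{pattern} $\pi\in\{0,1,2\}^n$, let
\[
\Psi_\pi(\xi)=\sum_{j=1}^n\pi_jc_je^{\ip{\alpha_j}{\xi}},\qquad \xi\in\R^2 .
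\]
We identify a subset of $[n]$ with its indicator pattern. Lemma \ref{probe} below supplies a rational $q>1$ and a set $T\subset(\log q)\mathbb Z^2$ with $|T|\le4n+2\le5n$. Reserve three coordinate vectors $E_1,E_2,O$ of $\R^d$. The \emph{probe} $(P,\pi)$ consists of the inputs $P+(\xi_1E_1+\xi_2E_2)/\log q$, $\xi\in T$, with labels $\Psi_\pi(\xi)$. The labels are rational, and the inputs are integer vectors when $P$ is. A probe will let us read the output of each neuron at $P$ separately.

\paragraph{Softplus data.} Let $1\le r\le n/2$, $\ell\ge4$ and $c_j=(-1)^{j+1}$. Put $J_0=\{2r+1,\dots,n\}$ and $J_g=\{g\}$ for $g\in[2r]$. Take further distinct coordinate vectors $Q$, $H_1,\dots,H_\ell$, $V_1,\dots,V_\ell$, $K_0,\dots,K_{2r}$. With $H_{\ell+1}=H_1$, define
\[
A_k=Q-H_k-V_k,\quad B_k=Q+H_{k+1}+V_k,\quad K=\sum_{g=0}^{2r}K_g,\quad X[j,j']=X+K-K_j-K_{j'} .
\]
The data consist of the following samples, where $k\in[\ell]$ and $0\le g\le2r$.
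\begin{itemize}
\item The probes $(O,[n])$ and $(O+K_g,[n]\setminus J_g)$.
\item Probes at $O+V_k$ whose pattern is the set of odd indices.
\item Probes at $O+H_k$, $O+Q$ and $O+Q-H_k$ whose pattern is the set of even indices.
\item The probes $(X+K,\emptyset)$ for $X=Q,A_k,B_k$.
\item For $(j,j')=(2i-1,2i)$, $i\in[r]$: the input $Q[j,j']$ with label $1$, and the inputs $A_k[j,j']$ for $k\le\ell$ and $B_k[j,j']$ for $k<\ell$, with label $-1$.
\item For $(j,j')=(2i+1,2i)$, $i\in[r-1]$: the input $Q[j,j']$ with label $1$, and $B_\ell[j,j']$ with label $-1$.
\end{itemize}
There are $5\ell+2r+4$ probes and at most $n(\ell+1)$ other samples. So we use $2\ell+2r+5$ coordinates, and
\begin{equation}\label{countS}
N\le n(26\ell+10r+21).
\end{equation}

\paragraph{Gaussian data.} Let $\ell\ge6$, $c_1=-1$ and $c_j=1$ for $j\ge2$. Take further coordinate vectors $U_1,\dots,U_\ell$ and put $P_k=U_k+\dots+U_\ell$. The data consist of the following samples, where $k\in[\ell]$.
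\begin{itemize}
\item The probes $(O,[n])$, $(P_1,(1,2,0,\dots,0))$, $(2U_\ell,\emptyset)$, $(O+U_k,\emptyset)$ and $(2O-U_k,\{3,\dots,n\})$.
\item The inputs $U_k$ with label $n-1$, the inputs $P_k$ for $k<\ell$ with label $1$, and $P_1+U_1$ with label $0$.
\end{itemize}
Here we use $\ell+3$ coordinates, and
\begin{equation}\label{countG}
N\le n(11\ell+15).
\end{equation}

\section{One hidden layer is enough}
We first state what a probe reveals. The proof is a compactness argument, given in the appendix. It is important that the constants do not depend on $d$ or on the number of probes.

\begin{lemma}\label{probe}
Fix $h$, $n$ and the signs $c_j$. There are $q$ and $T$ as above and $\gamma>0$ such that, for every $\eta>0$, some $\delta>0$ has the following property. Suppose a network has error at most $\eps\le\delta$ on $(O,[n])$. Then we can renumber its neurons, and for the Gaussian change the signs of rows of $W$, so that $c_j\theta_j\ge1/\eta$ for all $j$, and so that for every probe $(P,\pi)$ with error at most $\eps$ and every $j$:
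\begin{itemize}
\item[(a)] for softplus, $\big||\theta_j|e^{z_j(P)}-\pi_j\big|\le\eps^\gamma$;
\item[(b)] for the Gaussian, $\big||\theta_j|e^{-z_j(P)^2}-\pi_j\big|\le\eta$, and $z_j(P)>0$ if $\pi_j\ne0$.
\end{itemize}
\end{lemma}

Both constructions lead to the same recursion.

\begin{lemma}\label{tower}
For every $c>0$ there is $\delta>0$ such that the following holds. If $0<\eps\le\delta$, $t_1\ge c\log(1/\eps)$ and $t_{i+1}\ge e^{t_i}/4-2$ for $i<L$, where $L\ge3$, then $t_L\ge\exp_{L-3}(1/\eps)$.
\end{lemma}
\begin{proof}
If $t_i\ge4$, then $t_{i+1}-2\ge(e^2/4)e^{t_i-2}-4\ge e^{t_i-2}$, and so $t_{i+1}\ge4$. For small $\eps$ we have $t_1\ge4$ and $t_3-2\ge\exp(e^{-2}\eps^{-c})\ge1/\eps$. The claim follows by induction.
\end{proof}

\begin{lemma}\label{soft}
On the softplus data, $\inf f=0$. There is $\delta>0$, depending only on $n$, such that error at most $\eps\in(0,\delta]$ implies $\|W\|,\|\theta\|\ge\exp_{r\ell-3}(1/\eps)$.
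\end{lemma}
\begin{proof}
We begin with the lower bound. Apply Lemma \ref{probe} with $\eta=1/(100n)$, and decrease $\delta$ so that $\delta\le1/2$ and $\delta^\gamma\le\eta/4$. Comparing a probe $(O+Z,J)$ with $(O,[n])$ gives
\begin{equation}\label{pure}
|z_j(Z)|\le\eta\quad(j\in J),\qquad z_j(Z)\le-\tfrac\gamma2\log\tfrac1\eps\le-1\quad(j\notin J).
\end{equation}
Put $t(j,k)=-z_j(H_k)$ for odd $j$, and $\rho(j',k)=-z_{j'}(V_k)$ for even $j'$.

Fix one of the pairs $(j,j')$ in the data. For $i\notin\{j,j'\}$, (\ref{pure}) gives $z_i(X[j,j'])\le z_i(X+K)+2\eta$. By the probe at $X+K$ and the inequality $s(z)\le e^z$, these neurons contribute at most $2n\eps^\gamma<1/2$ in absolute value at $X[j,j']$. Hence the combined output of neurons $j$ and $j'$ has the sign of the label.

Let $x_0=z_j(Q[j,j'])$ and $y_0=z_{j'}(Q[j,j'])$. Applying (\ref{pure}) to $Q$, $Q-H_k$ and the $K_g$, we get
\begin{equation}\label{origin}
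|y_0|\le0.01,\qquad x_0+t(j,k)\le0\quad\text{for all }k .
\end{equation}
In particular $s(y_0)\ge2/3$. The label $1$ gives $|\theta_j|s(x_0)\ge|\theta_{j'}|s(y_0)$, and a label $-1$ at $(Q+Z)[j,j']$ gives the reverse inequality at that input. Dividing the two, we obtain
\begin{equation}\label{ratio}
\tfrac32\,s\big(y_0+z_{j'}(Z)\big)\ \ge\ \frac{s(x_0+z_j(Z))}{s(x_0)} .
\end{equation}

First take $Q+Z=A_k$, and write $t=t(j,k)$ and $\rho=\rho(j',k)$. Then $z_j(Z)\ge t-\eta$ and $z_{j'}(Z)\le\rho+\eta$. We have $e^z\log2\le s(z)\le e^z$ for $z\le0$, and $s(z)\le z+\log2$ for $z\ge0$. So (\ref{origin}) and (\ref{ratio}) give $\frac32(\rho+1)\ge e^{t-\eta}\log2$, and therefore
\begin{equation}\label{up}
\rho(j',k)\ge\tfrac13e^{t(j,k)}-1 .
\end{equation}
Next take $Q+Z=B_k$, and write $t'=t(j,k+1)$. Then $z_j(Z)\ge-t'-\eta$ and $z_{j'}(Z)\le-\rho+\eta$. Since $0<s'\le s$, the right side of (\ref{ratio}) is at least $e^{-t'-\eta}$. The left side is at most $\frac32e^{0.02-\rho}$. Therefore
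\begin{equation}\label{copy}
t(j,k+1)\ge\rho(j',k)-1 .
\end{equation}

Let $L=r\ell$, and list $t(1,1),\dots,t(1,\ell),t(3,1),\dots,t(2r-1,\ell)$ as $t_1,\dots,t_L$. By (\ref{up}) and (\ref{copy}), $t_{i+1}\ge e^{t_i}/3-2$ for all $i<L$. The samples built from $B_\ell$ provide the steps from one odd neuron to the next. By (\ref{pure}) and Lemma \ref{tower}, $t_L\ge\exp_{L-3}(1/\eps)$. Now $-t_L$ is an entry of $W$. For the last pair, (\ref{origin}) also gives $|\theta_j|\ge\frac23|\theta_{j'}|e^{-x_0}\ge e^{t_L}$. This proves the lower bound.

It remains to show that $\inf f=0$. Fix a large $t_1$, let $\Lambda\to\infty$, and define $\rho_1,t_2,\rho_2,\dots,t_L,\rho_L$ successively by
\begin{equation}\label{honest}
\frac{\Lambda s(\rho_i)}{\log2}=1+(\Lambda+1)\frac{s(t_i-\Lambda)}{s(-\Lambda)},\qquad
\frac{\Lambda s(-\rho_i)}{\log2}=1+(\Lambda+1)\frac{s(-t_{i+1}-\Lambda)}{s(-\Lambda)} .
\end{equation}
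The limiting equations are $s(\rho_i)=e^{t_i}\log2$ and $s(-\rho_i)=e^{-t_{i+1}}\log2$. By induction, (\ref{honest}) is solvable for large $\Lambda$ and the solutions have finite limits. All these limits tend to infinity with $t_1$.

Use the $t_i$ as the values $t(j,k)$ in the order above, and the $\rho_i$ as the values $\rho(j+1,k)$ in the same order. For neurons beyond $2r$, set all these values to $t_1$. Define
\[
\begin{array}{c|cccc}
&\theta_j&z_j(Q)&z_j(H_k)&z_j(V_k)\\\hline
j\text{ odd}&(\Lambda+1)/s(-\Lambda)&-\Lambda&-t(j,k)&0\\
j\text{ even}&-\Lambda/\log2&0&0&-\rho(j,k)
\end{array}
\]
Set $z_j(O)=-\log|\theta_j|$ and $(z_j(E_1),z_j(E_2))=\alpha_j\log q$. Set $z_j(K_g)=-\Lambda$ if $j\in J_g$, and $z_j(K_g)=0$ otherwise.

At every sample $X[j,j']$, neurons $j$ and $j'$ together produce the label exactly, and the other outputs tend to zero. At every probe $(P,\pi)$, the quantity $|\theta_j|e^{z_j(P)}$ tends to $\pi_j$, except that at $O+H_k$ and $O+V_k$ a zero is replaced by the limit of $e^{-t(j,k)}$ or $e^{-\rho(j,k)}$. Since $s(z)\sim e^z$ at $-\infty$, letting $\Lambda\to\infty$ and then $t_1\to\infty$ sends the error to zero.
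\end{proof}

The softplus argument used the linear right tail. The next lemma shows that a bounded activation does not remove the difficulty.

\begin{lemma}\label{gauss}
On the Gaussian data, $\inf f=0$. There is $\delta>0$, depending only on $n$, such that error at most $\eps\in(0,\delta]$ implies $\|W\|,\|\theta\|\ge\exp_{\ell-5}(1/\eps)$.
\end{lemma}
\begin{proof}
In the lower bound, limits refer to $\eps\to0$. By Lemma \ref{probe}, they are uniform in $k$, $\ell$ and the network. Put $\lambda_j=z_j(O)$, so that $\lambda_j\to\infty$ and $|\theta_j|=(1+o(1))e^{\lambda_j^2}$. Write $x=z_1$, $y=z_2$, $a=-\theta_1$, $b=\theta_2$, $\lambda=\lambda_2$ and $\kappa=\log(a/b)$. The first two neurons compute
\begin{equation}\label{psi}
\psi=be^{-y^2}-ae^{-x^2}=be^{-y^2}(1-e^{-g}),\qquad g=x^2-y^2-\kappa .
\end{equation}
For $j\ge3$, the probe at $2O-U_k$ gives $z_j(U_k)=\lambda_j+o(1/\lambda_j)$. So neuron $j$ outputs $1+o(1)$ at $U_k$, and $o(1)$ at $P_k$ for $k<\ell$. Its output is positive everywhere. Since $P_\ell=U_\ell$, we have for all $k$
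\[
\psi(U_k)=1+o(1),\qquad\psi(P_k)=1+o(1),\qquad\psi(P_1+U_1)\le\eps .
\]

Let $(x_k,y_k)$ and $(X_k,Y_k)$ be the values of $(x,y)$ at $U_k$ and $P_k$. We first determine their signs. The value of $\psi(U_k)$ gives $y_k^2\le\lambda^2+o(1)$. The probe at $O+U_k$ gives $y_k(2\lambda+y_k)\to\infty$, so $y_k>0$ and $\lambda y_k\to\infty$. The probe at $2O-U_k$ gives $(\lambda-y_k)(3\lambda-y_k)\to\infty$, so $\lambda^2-y_k^2\to\infty$ and $be^{-y_k^2}\to\infty$. As $\psi(U_k)$ is bounded, $ae^{-x_k^2}\to\infty$ too, and so $|x_k|<\lambda_1$. The probe at $O+U_k$ gives $|\lambda_1+x_k|>\lambda_1$, and we conclude that $x_k>0$.

The probe at $P_1$ gives $Y_1^2=\lambda^2-\log2+o(1)$ and $g(P_1)=\log2+o(1)$. The probe at $2U_\ell$ gives $y_\ell>\lambda/2$. Hence $\lambda/2<Y_k<\lambda$ for all $k$, and $y_1<\lambda/2$. Put $\tau_k=Y_1^2-Y_k^2\ge0$. By (\ref{psi}), $1-e^{-g(P_k)}=(\frac12+o(1))e^{-\tau_k}$. Therefore
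\begin{equation}\label{gsmall}
0<g(P_k)\le e^{-\tau_k},\qquad\text{and}\qquad\tau_{k+1}\ge y_k(Y_k+Y_{k+1})\ge\lambda y_k\quad(k<\ell).
\end{equation}
In particular $g(P_2)=o(1)$. From (\ref{psi}) we also have $g(U_k)>0$ and $g(U_1)\le e^{-\lambda^2/2}$.

We claim that $\kappa\ge\lambda^{-2}$. Otherwise $X_k-Y_k\le(g(P_k)+\lambda^{-2})/(2Y_k)$, which gives $X_1+X_2\le Y_1+Y_2+0.4/\lambda$. On the other hand,
\[
x_1(X_1+X_2)-y_1(Y_1+Y_2)=g(P_1)-g(P_2)\ge0.6 .
\]
Since $y_1<\lambda/2$, it follows that $(x_1-y_1)(X_1+X_2)\ge0.4$, and so $x_1-y_1\ge0.1/\lambda$. But then
\[
\lambda^2\kappa=\lambda^2\big(x_1^2-y_1^2-g(U_1)\big)\ge0.2\lambda y_1-o(1)\to\infty,
\]
a contradiction.

Now $x_k^2-y_k^2>\kappa>0$, so $x_k>y_k$. For $k<\ell$, the product $(X_k-Y_k)(X_k+Y_k)$ exceeds $2\kappa$, because $P_k$ has at least two summands. The product equals $g(P_k)+\kappa$, so it is at most $2g(P_k)$. By (\ref{gsmall}),
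\[
x_k-y_k\le X_k-Y_k\le\frac{2e^{-\tau_k}}\lambda,\qquad x_k+y_k\ge\frac\kappa{x_k-y_k}\ge\frac{e^{\tau_k}}{2\lambda}.
\]
Subtracting gives $\tau_{k+1}\ge\lambda y_k\ge e^{\tau_k}/4-1$. To start this recursion, note that $g(P_1+U_1)\ge g(P_1)$, and so
\[
\eps\ge\psi(P_1+U_1)\ge\psi(P_1)e^{-2Y_1y_1-y_1^2}\ge\tfrac12e^{-3\tau_2}.
\]
Lemma \ref{tower} now yields $\tau_\ell\ge\exp_{\ell-4}(1/\eps)$. The entry $y_\ell$ of $W$ satisfies $y_\ell>\lambda/2\ge\sqrt{\tau_\ell}/2\ge\log\tau_\ell$, and $\theta_2\ge e^{\lambda^2}/2\ge y_\ell$. This proves the lower bound.

To show that $\inf f=0$, let $G(\tau)=-\log(1-e^{-\tau}/2)$, which decreases from $\log2$ to $0$ on $[0,\infty)$. Fix a large $M$ and put $\tau_1=0$. For $k<\ell$, use the intermediate value theorem to choose $\sigma_k>0$ with
\[
\sqrt{\sigma_k^2+M}-\sigma_k=G(\tau_k)-G(\tau_k+\sigma_k),
\]
and put $\tau_{k+1}=\tau_k+\sigma_k$. The right side is less than $1$, so $\sigma_k>(M-1)/2$.

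Let $\lambda\to\infty$. Set $\theta_1=-e^{\lambda^2+M/(4\lambda^2)}$, and $\theta_j=e^{\lambda^2}$ for $j\ge2$. For all $j$, set $z_j(O)=\lambda$ and $(z_j(E_1),z_j(E_2))=-\alpha_j(\log q)/(2\lambda)$. For $j\ge3$, set $z_j(U_k)=\lambda$. For $k<\ell$, set $y_k=\sigma_k/(2\lambda)$ and let $x_k>0$ solve $\psi(U_k)=1$, so that $2\lambda x_k\to\sqrt{\sigma_k^2+M}$. Finally, set $y_\ell=\lambda-(\tau_\ell+\log2)/(2\lambda)$ and $x_\ell=y_\ell+G(\tau_\ell)/(2\lambda)$. The sums telescope to
\[
Y_k=\lambda-\frac{\tau_k+\log2}{2\lambda},\qquad X_k=Y_k+\frac{G(\tau_k)+o(1)}{2\lambda}.
\]
Hence $\psi(P_k)\to2e^{\tau_k}(1-e^{-G(\tau_k)})=1$, and the errors at $U_k$ and $P_k$ tend to zero.

On a probe with $z_j(P)=\lambda+(\beta+o(1))/(2\lambda)$, neuron $j$ converges to $e^{-\beta}c_je^{\ip{\alpha_j}{\xi}}$. If $z_j(P)\ge3\lambda/2$, it converges to zero. Going through the list of probes, we find that $e^{-\beta}=\pi_j$ whenever $\pi_j\ne0$. When $\pi_j=0$, either $z_j(P)\ge3\lambda/2$ or $\beta\ge(M-1)/2$. Also, $\psi(P_1+U_1)$ has a limit in $[0,2e^{-\sigma_1}]$, and the other outputs there tend to zero. Letting $\lambda\to\infty$ and then $M\to\infty$ sends the error to zero.
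\end{proof}

\section{Convergence results}
We now choose the parameters so that there are at most $nd$ samples.

\begin{theorem}\label{lower}
Let $2\le n\le d$ and $d\ge600$. For each of the two activations, there is a data set with $N\le nd$ and $\inf f=0$ such that every network with error at most $\eps\in(0,\delta]$ satisfies
\[
\min\{\|W\|,\|\theta\|\}\ge\exp_m(1/\eps).
\]
Here $m\ge\max\{7,nd/3000\}$ for softplus, and $m\ge d/15$ for the Gaussian. The inputs are integer vectors and the labels are rational. All their entries come from a finite set which, like $\delta>0$, depends only on $n$.
\end{theorem}
\begin{proof}
For softplus, take $r=\lceil n/30\rceil$ and $\ell=\lfloor d/60\rfloor$. Then $26\ell+10r+21\le d$, so there are enough coordinates, and (\ref{countS}) gives $N\le nd$. Lemma \ref{soft} applies with $m=r\ell-3\ge r(\ell-3)\ge nd/3000$. For the Gaussian, take $\ell=\lfloor d/12\rfloor$ and use (\ref{countG}) and Lemma \ref{gauss}, with $m=\ell-5$.
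\end{proof}

The algorithm of \cite{BL} alternates gradient steps in $W$ with averaged and projected gradient steps in $\theta$, to which Gaussian noise is added. The next corollary covers it both with and without the projection.

\begin{corollary}
On the data of Theorem \ref{lower}, the following hold.
\begin{itemize}
\item[(a)] If $\theta$ is confined to a ball about the origin of radius less than $\exp_m(1/\delta)$, then $f\ge\delta^2/(2N)$ at every iteration.
\item[(b)] Consider a method that takes gradient steps in either layer with bounded step sizes. It may add Gaussian noise of bounded variance, average iterates, and project onto balls about the origin. From any initial point, almost surely, its iterate after $k$ gradient evaluations satisfies
\[
f\ge\frac1{2N(\log_{m-3}k)^2}\qquad\text{for all large }k .
\]
\item[(c)] Any algorithm that writes down in binary a network with error at most $\delta$ takes at least $\exp_{m-1}(1/\delta)$ steps. For fixed $n$, the data occupy $O(d^2)$ bits.
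\end{itemize}
\end{corollary}
\begin{proof}
Parts (a) and (c) are immediate. For (b), let $M_k$ be $2$ plus the largest norm of a layer produced by the first $k$ evaluations. The next gradient has norm $O(M_k^3)$, and almost surely the $k$-th noise vector has norm $O(k)$. Averaging and projecting do not increase $M_k$. Hence $M_{k+1}=O(M_k^3+k)$, which gives $\log\log M_k=O(k)$. Thus $M_k\le\exp_3k$ for large $k$. By Theorem \ref{lower}, the error is then at least $\min\{\delta,1/\log_{m-3}k\}$.
\end{proof}

\begin{remark}
The slow rate occurs on runs that do converge to the optimal value. We follow the argument of \cite{KGDJ}. A gradient flow $p(t)$ satisfies $\|p(t)\|=O(\sqrt t)$ and $\int_0^\infty\|\nabla f\|^2<\infty$. So $(1+\|p\|)\|\nabla f\|\to0$ along a sequence of times, and the limiting loss is a generalized critical value. A definable $C^1$ function has finitely many such values \cite{DA}. Therefore every flow that starts with small enough loss has $f\to0$, while for large $t$
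\[
\int_t^\infty\|\nabla f\|^2=f(p(t))\ge\frac1{2N(\log_mt)^2}.
\]
In particular, $\|\nabla f(p(t))\|^2$ is not $O(t^{-1}(\log t)^{-1-\eta})$ for any $\eta>0$.
\end{remark}

\begin{remark}
Large weights are also needed when a global optimizer exists. Replace the labels by the outputs of a network with error at most $\delta/2$. The new problem has a solution with zero loss. Every network that fits the new labels to within $\delta/2$ has $\|W\|,\|\theta\|\ge\exp_m(1/\delta)$.
\end{remark}

\begin{remark}\label{generic}
Our inputs span a proper subspace and satisfy many linear relations, so the almost-sure rank statements of \cite{BL} do not apply to them. Some degeneracy is to be expected, since networks with biases and even width interpolate generic data exactly when $N\le nd/2$ \cite{MT}. By compactness, for each fixed $\eps\le\delta$ there is a neighbourhood of our data on which no network of norm at most $\frac12\exp_m(1/\eps)$ has error at most $\eps$. This neighbourhood is very small. Thus Theorem \ref{lower} excludes a global guarantee that, like the gradient bound of \cite{BL}, depends only on the size of the data. It does not determine the rate on a typical random sample.
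\end{remark}

We next show that the height in Theorem \ref{lower} has the right order. Write $p=(W,\theta)$ and
\[
\Delta(R)=\min_{\|p\|\le R}f(p)-\inf f .
\]
Theorem \ref{lower} gives data with $\Delta(R)\ge1/(2N(\log_mR)^2)$ for large $R$. The last step of the following proof, which extracts iterated logarithms by differentiation, is a Hardy field argument in the manner of Rosenlicht \cite{R}.

\begin{theorem}\label{upper}
For every real data set, $\Delta(R)\le1/\log_{k+1}R$ for all large $R$. Here $k=2nd+n+1$ for softplus, and $k=nd+nN+n+1$ for the Gaussian.
\end{theorem}
\begin{proof}
By the theorems of Sard and Fubini, some $p_0$ is a regular value of $p\mapsto p+x\nabla f(p)$ for almost all $x>0$. The exceptional set of $x$ is definable, and hence finite. Choose definably a minimizer $p(x)$ of $f(p)+\|p-p_0\|^2/(2x)$. As $x\to\infty$, we have $f(p(x))\to\inf f$ and $\|p(x)\|=O(\sqrt x)$. Differentiating $p+x\nabla f(p)=p_0$ gives, for large $x$,
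\begin{equation}\label{ode}
p'=-(I+x\nabla^2f(p))^{-1}\nabla f(p).
\end{equation}

We form the field $\mathcal K$ of \textbf{F3} from $k$ generators. These are $x$, the entries of $p(x)$, and the following germs. For the Gaussian, we add the $nN$ germs $e^{-z_j(u^i)^2}$. For softplus, we add only the exponentials of the $nd$ entries of $W(x)$. In that case each $e^{z_j(u^i)}$ is a product of real powers of generators. Moreover, $s(z)=\max\{z,0\}+\log(1+e^{-|z|})$ uses the logarithm only on $[1,2]$, and $s',s''$ are rational in $e^z$.

In both cases, $f$ and the entries of $\nabla f$ and $\nabla^2f$ along $p(x)$ lie in $\mathcal K$. By (\ref{ode}), so do the derivatives of the generators. By $C^1$ cell decomposition and the chain rule, $\mathcal K$ is closed under differentiation.

If $f(p(x))=\inf f$ for large $x$, we are done. Otherwise $G=1/(f(p(x))-\inf f)$ lies in $\mathcal K$ and tends to infinity. Put $l_j=\log_jx$, $\Pi_j=l_0l_1\cdots l_j$ and $\Pi_{-1}=1$, so that $l_{j+1}'=1/\Pi_j$. Suppose that $G\le l_{k+1}$ eventually. Then, for $0\le j\le k$ and every $\eta>0$, eventually
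\[
\frac1{\Pi_jl_j^\eta}\le G'\le\frac2{\Pi_j}.
\]
The left inequality holds because its left side is integrable at infinity and $G'$ is not. The right one follows from l'H\^opital's rule and $\Pi_j\le\Pi_k$.

Start with $F_{-1}=1$, and suppose that $\mathcal K$ contains $F_{j-1}\sim\Pi_{j-1}$. Then $Y=1/(G'F_{j-1})$ satisfies $\log Y\sim l_{j+1}$. By l'H\^opital's rule, $F_j=Y/Y'\sim\Pi_j$, and $F_j\in\mathcal K$. No nontrivial product of real powers of $F_0,\dots,F_k$ has a finite nonzero limit, which contradicts \textbf{F3}. Hence $G>l_{k+1}$ eventually. Since $\|p(x)\|\le x$ for large $x$, the theorem follows.
\end{proof}

In view of Theorems \ref{lower} and \ref{upper}, the worst-case height over data with $N\le nd$ is $\Theta(nd)$ for softplus. For a square hidden layer it is $\Theta(d^2)$. For the Gaussian it is $\Theta(d)$ at every fixed width $n\ge2$.

\begin{remark}
Five other activations listed in \cite{BL} behave differently. On integer inputs, the loss for the two sigmoids and for tanh is a rational function of $\theta$ and the exponentials of the entries of $W$; compare \cite{LRWW}. Its minimum over $\|\theta\|\le R$ and $|W[j,k]|\le\log R$ is therefore semialgebraic in $R$, and converges to $\inf f$ at a polynomial rate. For the two Elliot activations, $f$ is itself semialgebraic. So in all five cases $\Delta(R)=O(R^{-c})$, for some $c>0$ depending on the data. We have not treated the symmetric Gaussian or Erf, and we do not know the exact height for the Gaussian when the width grows.
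\end{remark}

\appendix
\section{Proofs of Auxiliary Results}
Put $\omega_j=(z_j(E_1),z_j(E_2))/\log q$. On a probe at $P$, the network computes
\begin{equation}\label{planar}
\Phi(\xi)=\sum_{j=1}^n\theta_jh\big(z_j(P)+\ip{\omega_j}{\xi}\big).
\end{equation}
These functions form a definable family with $4n$ parameters, whatever the value of $d$.

\subsection{Choice of the probe points}
The next lemma uses a dimension count of the kind introduced by Sontag \cite{S}. Since the parameters may diverge, we apply it to Hausdorff limits.

\begin{lemma}\label{sample}
There are a rational $q>1$ and a set $T\subset[0,1]^2\cap(\log q)\mathbb Z^2$ with $|T|\le4n+2$ that have the following property. If functions $\Phi_\nu$ of the form (\ref{planar}) converge to some $\Psi_\pi$ on $T$, then there is a point $\xi^*$ at which, along a subsequence, every partial derivative of $\Phi_\nu-\Psi_\pi$ tends to zero.
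\end{lemma}
\begin{proof}
The nonempty sets $\{\xi\in[0,1]^2:|\Phi-\Psi_\pi|\le\eps\}$ form a definable family whose parameter set has dimension at most $4n+1$. Let $\mathcal L$ be the family given by \textbf{F1}, and let $M=4n+2$. Consider the $M$-tuples of points that are contained in some member of $\mathcal L$ with empty interior. They form a definable set of dimension at most $4n+1+M<2M$, so they miss an open box in $[0,1]^{2M}$. For rational $q$ close to $1$, this box meets $(\log q)\mathbb Z^{2M}$. Let $T$ be the set of entries of such a tuple.

Given the sequence, put $F_\nu=\Phi_\nu-\Psi_\pi$ and $S_\nu=\{\xi\in[0,1]^2:|F_\nu(\xi)|\le\max_T|F_\nu|\}$. Along a subsequence, $S_\nu$ has a Hausdorff limit $S\supset T$. By the choice of $T$, the set $S$ contains a square.

The boundaries $\partial S_\nu$ have dimension at most one. A single constant $C$ bounds their numbers of components, and those of their intersections with lines. Place a $k\times k$ grid of closed cells in the square, so that no grid line contains a segment of any $\partial S_\nu$. If $\partial S_\nu$ meets a cell, then it meets an edge of that cell or has a component inside it. So it meets at most $8(k+1)C+C$ cells, which is less than $k^2$ for large $k$. Along a further subsequence, one fixed cell avoids every $\partial S_\nu$. This cell meets $S_\nu$ for large $\nu$, and hence lies in $S_\nu$. Thus $F_\nu\to0$ uniformly on it.

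Suppose that a partial derivative $G_\nu=\partial^\beta F_\nu$ tends to zero in measure on the cell. For $a,b>0$, the set $\{|G_\nu|\le a,\ |\partial_1G_\nu|\ge b\}$ meets each horizontal line in a number of intervals bounded independently of $\nu,a,b$. Each interval has length at most $2a/b$. So $\partial_1G_\nu\to0$ in measure, and the same holds for $\partial_2G_\nu$. By induction, all derivatives tend to zero in measure. Along a diagonal subsequence, they all converge to zero almost everywhere.
\end{proof}

\subsection{Proof of Lemma \ref{probe}}
We first prove the lemma with $\eta$ in place of $\eps^\gamma$, together with $\|\omega_j-\alpha_j\|\le\eta$ for softplus. Arguing by contradiction, it suffices to consider a sequence of networks whose error on $(O,[n])$ tends to zero. We must find a subsequence and a numbering for which the conclusions hold in the limit, both for this probe and for any further sequence of probes $(P,\pi)$ with error tending to zero. We may assume that $\pi$ is fixed. We pass to subsequences freely and omit the index.

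We separate the neurons by the classical device of differentiating along ridges \cite{P}. Choose unit vectors $e_j\perp\omega_j$, with limits $\bar e_j$. The operator $\partial_{e_1}\cdots\partial_{e_n}$ annihilates (\ref{planar}). By Lemma \ref{sample} and analyticity, $\partial_{\bar e_1}\cdots\partial_{\bar e_n}$ annihilates $\Psi_{[n]}$. So every $\alpha_i$ is orthogonal to some $\bar e_j$. Since the $\alpha_i$ are pairwise non-parallel, we can renumber the neurons so that
\[
\omega_j=p_j\hat\alpha_j,\qquad p_j\in\R,\qquad\hat\alpha_j\perp e_j,\qquad\hat\alpha_j\to\alpha_j .
\]
For a probe $(P,\pi)$, take its point $\xi^*$ from Lemma \ref{sample} and put $\zeta_j=z_j(P)+\ip{\omega_j}{\xi^*}$. We may assume that $\zeta_j$ converges in $[-\infty,\infty]$. The operator $\partial_1^{k-n+1}\prod_{i\ne j}\partial_{e_i}$ removes every neuron except $j$. After dividing by factors with nonzero limits, we obtain
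\begin{equation}\label{jet}
\theta_jp_j^kh^{(k)}(\zeta_j)\to\Gamma_j:=\pi_jc_je^{\ip{\alpha_j}{\xi^*}}\qquad\text{for every }k\ge n .
\end{equation}

Consider first the probe at $O$, where $\Gamma_j\ne0$. Suppose that $\zeta_j$ has a finite limit $\zeta$. Since $h$ is analytic and not a polynomial, $h^{(k)}(\zeta)\ne0$ for at least two values $k\ge n$. By (\ref{jet}), we may then assume that $p_j$ and $\theta_j$ have finite nonzero limits $\bar p$ and $\bar\theta$. So $h^{(k)}(\zeta)=\Gamma_j/(\bar\theta\bar p^k)$ for all $k\ge n$, and $h^{(n)}$ is a nonzero multiple of $e^{z/\bar p}$. This is impossible, because $h^{(n)}$ is bounded. Hence $|\zeta_j|\to\infty$.

\paragraph{Softplus.} For $k\ge2$, we have $s^{(k)}(z)\sim e^z$ at $-\infty$ and $s^{(k)}(z)\sim(-1)^ke^{-z}$ at $+\infty$. So at $O$, (\ref{jet}) gives $\theta_je^{-|\zeta_j|}\to\Gamma_j$, with $p_j\to1$ if $\zeta_j\to-\infty$, and $p_j\to-1$ if $\zeta_j\to+\infty$. In both cases $c_j\theta_j\to\infty$. The derivative
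\begin{equation}\label{first}
\partial_1\Phi(\xi^*)=\sum_j\theta_j\hat\alpha_j[1]\,p_j\,s'(\zeta_j)
\end{equation}
is bounded, and $\theta_j\hat\alpha_j[1]\to+\infty$ because $\alpha_j[1]=c_j$. Terms with $\zeta_j\to-\infty$ are bounded, while terms with $\zeta_j\to+\infty$ tend to $-\infty$. So the latter do not occur, and $\omega_j\to\alpha_j$ for all $j$.

Now consider any probe. Since $|\theta_jp_j^k|\to\infty$, a finite limit of $\zeta_j$ would be a zero of $s^{(k)}$ for all $k\ge n$, which is impossible. If $\zeta_j\to-\infty$, then $\theta_je^{\zeta_j}\to\Gamma_j$ by (\ref{jet}), and the $j$-th term of (\ref{first}) is bounded. Terms with $\zeta_j\to+\infty$ now tend to $+\infty$, so again they do not occur. We conclude that $|\theta_j|e^{z_j(P)}\to\pi_j$.

\paragraph{Gaussian.} Here $h^{(k)}(z)\sim(-2z)^ke^{-z^2}$ as $|z|\to\infty$. Change signs of rows so that $\zeta_j\to+\infty$ at $O$. Then (\ref{jet}) gives $-2\zeta_jp_j\to1$ and $\theta_je^{-\zeta_j^2}\to\Gamma_j$. Put $\lambda_j=z_j(O)=\zeta_j+O(1/\zeta_j)$. We have $\lambda_j\to\infty$, $-2\lambda_jp_j\to1$ and $c_j\theta_j=e^{\lambda_j^2+O(1)}$.

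For any probe, $|\theta_jp_j^k|\to\infty$ again forces $|\zeta_j|\to\infty$, and (\ref{jet}) becomes
\[
\theta_je^{-\zeta_j^2}(\zeta_j/\lambda_j)^k\to\Gamma_j\qquad(k\ge n).
\]
This requires $|\zeta_j|\ge\lambda_j/2$ eventually. If $\pi_j\ne0$, then $\zeta_j/\lambda_j\to1$. So $z_j(P)>0$ and $z_j(P)^2=\zeta_j^2+\ip{\alpha_j}{\xi^*}+o(1)$, which gives $|\theta_j|e^{-z_j(P)^2}\to\pi_j$. If $\pi_j=0$, then $\zeta_j^2-\lambda_j^2\to\infty$, or equivalently $\lambda_j(|\zeta_j|-\lambda_j)\to\infty$. The same then holds for $z_j(P)=\zeta_j+O(1/\lambda_j)$, and so $|\theta_j|e^{-z_j(P)^2}\to0$. This proves (b).

\paragraph{The exponent in (a).} Use the coordinates $\mu_j=1/|\theta_j|$, $\beta_j=|\theta_j|e^{z_j(O)}$, $\beta_j'=|\theta_j|e^{z_j(P)}$ and $\omega_j$. On the probe at $O$, neuron $j$ outputs
\[
c_j\mu_j^{-1}\log\big(1+\mu_j\beta_je^{\ip{\omega_j}{\xi}}\big).
\]
On the probe at $P$, the same formula holds with $\beta_j'$. These expressions are analytic at $\mu_j=0$.

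Let $\mathcal B$ be the set of $(\mu,\beta,\beta',\omega)$ with $\mu,\beta'\ge0$ that lie within distance $1/4$ of $p^*=(0,\mathbf 1,\pi,\alpha)$. Let $G$ be the sum of squared errors on the two probes. It is analytic near $\mathcal B$ and vanishes at $p^*$. Every point of $\mathcal B$ is a limit of networks in which $E_1,E_2,O,P$ are independent vectors. By what we have already proved, a zero of $G$ in $\mathcal B$ therefore equals $p^*$ up to renumbering. The renumbering is trivial, since the $\alpha_j$ are at least $1$ apart.

For small $\delta$, the coordinates of our network lie in $\mathcal B$, and $G\le2|T|\eps^2$. So \textbf{F2} gives $|\beta_j'-\pi_j|\le C\eps^{2\gamma}\le\eps^\gamma$ for small $\delta$. There are finitely many patterns, so one choice of $\gamma$ and $\delta$ serves them all. \hfill$\square$

\end{document}
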